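# A short proof of the learning rates for regularized Nyström subsampling in unsupervised domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myleiko and Solodky obtained learning rates for Nyström subsampling combined with two-step iterated Tikhonov regularization under covariate shift, when the Radon–Nikodym derivative is estimated from unlabeled data. We give a short, self-contained proof of their main theorem, with the same estimator, parameter choice and rates. Each Tikhonov step is treated as a Galerkin approximation and controlled by Céa's argument. The first step gives the rate in the reproducing kernel Hilbert space, and the second turns it into the rate in $L_2$. No perturbation or projection inequality for operator monotone functions is needed.

*2020 Mathematics Subject Classification:* 65J20, 68Q32, 62R07.

*Key words:* unsupervised domain adaptation, Nyström subsampling, iterated Tikhonov regularization, Galerkin method, source condition, Radon–Nikodym derivative.

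## 1 Introduction

Kernel methods become expensive on large samples because they work with the full kernel matrix. Nyström subsampling lowers the cost by seeking the solution in the span of a few kernel sections. This note concerns its accuracy when training and test inputs have different distributions.

Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R$. Under covariate shift [6, 16], the source and target distributions on $X\times Y$ are

$$\rho(x,y)=\rho(y|x)\rho_S(x),\qquad q(x,y)=\rho(y|x)\rho_T(x).$$

They share the regression function $f_q(x)=\int_Y y\,d\rho(y|x)$, and the excess target risk of a predictor $f$ is $\|f-f_q\|^2_{L_{2,\rho_T}}$. Labels are available only from the source. The labeled examples are therefore weighted by an estimate of $\beta=d\rho_T/d\rho_S$.

Without subsampling, rates for this procedure under general source conditions were obtained in [4] and refined in [14]. Myleiko and Solodky [11, Theorem 5.1] stated that the rates of [4] persist when both $\beta$ and $f_q$ are approximated by Nyström subsampling with two Tikhonov steps. Their argument combines a perturbation inequality for operator monotone functions, two projection inequalities from [8], and separate four-term error decompositions for $\beta$ and $f_q$. For most of the second decomposition it refers to the technique of [10].

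Nyström subsampling under covariate shift was studied further in [3, 12]. The recent paper [13] treats one Tikhonov step with estimated weights and a regression function outside the kernel space. It uses Cordes' inequality and the error of the weights in the kernel norm. Unbounded estimated weights, without subsampling, are treated in [7].

Our proof of [11, Theorem 5.1] uses the spectral theorem, the Cauchy–Schwarz inequality and McDiarmid's inequality. Its ingredients have predecessors. Lemma 3.2 is a form of Céa's lemma [2]. The energy-norm view of projected Tikhonov regularization is classical [5], and the corresponding stability bound for Nyström subsampling appears in [15, Lemma 8]. Measuring the error of the weights in $L_2$ is an idea also used in [7]. What we add is a way of applying Céa's argument to the two steps so that a single deterministic estimate handles both $\beta$ and $f_q$. This also avoids a step of [11] that does not follow from its hypotheses (Remark 4.1).

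Section 2 fixes the setting and contains all the probability. Section 3 proves the deterministic estimate. It is applied to $\beta$ in Section 4 and to $f_q$ in Section 5.

## 2 Problem setting

We keep the assumptions of [11]. The space $\mathcal H_{\mathsf K}$ has a continuous reproducing kernel with $\mathsf K(x,x)\le\kappa_0^2$, and it contains the constant function $\mathbf 1$. Continuity of $\mathsf K$ makes it separable. We write $\mathsf K_x=\mathsf K(\cdot,x)$. Norms and inner products without subscripts refer to $\mathcal H_{\mathsf K}$ or to operators on it. Further, $|y|\le y_0$ and $0\le\beta\le b_0$.

Define non-negative operators $L_S,L_T$ on $\mathcal H_{\mathsf K}$ by

$$\langle L_Su,v\rangle=\int_X uv\,d\rho_S,\qquad \langle L_Tu,v\rangle=\int_X uv\,d\rho_T=\int_X\beta uv\,d\rho_S. \tag{2.1}$$

Thus $\|L_S^{1/2}v\|=\|v\|_{L_{2,\rho_S}}$ and $\|L_T^{1/2}v\|=\|v\|_{L_{2,\rho_T}}$. Let $l\ge\max\{\|L_S\|,\|L_T\|\}$. The source conditions are

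$$f_q=\varphi(L_T)\mu_q,\qquad \beta=\varphi(L_S)\mu_\beta,\qquad \mu_q,\mu_\beta\in\mathcal H_{\mathsf K},$$

where $\varphi$ is continuous and strictly increasing on $[0,l]$, and $\varphi(0)=0$. Put $\theta(t)=t\varphi(t)$. Whenever $\theta^{-1}$ appears, its argument is understood to lie in its domain $[0,\theta(l)]$.

In [11], $\varphi$ belongs to the class $\mathcal F_{1/2}$. This means that $\varphi(t)\le c_1\sqrt t$ and that $\varphi$ is operator monotone, which is defined there by

$$\|\varphi(U)-\varphi(V)\|\le c_2\,\varphi(\|U-V\|)$$

for self-adjoint $U,V$ with spectra in $[0,l]$. We assume only the scalar inequalities

$$\varphi(t)\le c_1\sqrt t,\qquad \varphi(t)\le c_2\Big(1+\frac ts\Big)\varphi(s),\qquad s,t\in(0,l]. \tag{2.2}$$

Every $\varphi\in\mathcal F_{1/2}$ satisfies them. For the second, cut $[0,t]$ into $\lceil t/s\rceil$ equal intervals and apply the defining inequality to multiples of the identity.

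**Remark 2.1.** The second inequality also holds if operator monotonicity is understood in Löwner's order sense. In that case $\tau\mapsto\varphi(l\tau/(1+\tau))$ is non-negative and operator monotone on $[0,\infty)$, hence concave [1, Theorem V.2.5]. So $\varphi(t)\le2(t/s)\varphi(s)$ for $s\le t\le l/2$, and one may take $c_2=2\varphi(l)/\varphi(l/2)$.

The data are $n$ i.i.d. pairs $(x_i,y_i)$ from $\rho$, together with $N$ i.i.d. inputs from $\rho_S$ and $M$ i.i.d. inputs from $\rho_T$. The three samples need not be independent of each other. Replacing $\rho_S$ and $\rho_T$ by the empirical measures of the two unlabeled samples in the definitions of $L_S$ and $L_T$ gives operators $\hat L_S,\hat L_T\ge0$.

Two-step iterated Tikhonov regularization is generated by

$$g_\lambda(t)=(t+\lambda)^{-1}+\lambda(t+\lambda)^{-2}.$$

Let $P$ and $P'$ be orthogonal projections in $\mathcal H_{\mathsf K}$. The estimators of [11] are

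$$\tilde\beta=g_\alpha(P'\hat L_SP')P'\hat L_TP'\mathbf 1,\qquad \tilde f=g_\lambda(P\hat AP)P\hat b, \tag{2.3}$$

where

$$\hat Av=\frac1n\sum_{i=1}^n\tilde\beta(x_i)v(x_i)\mathsf K_{x_i},\qquad \hat b=\frac1n\sum_{i=1}^n\tilde\beta(x_i)y_i\mathsf K_{x_i}.$$

In the notation of [11], $\hat A=S_{X_S}^*B_{M,N}S_{X_S}$ and $\hat b=S_{X_S}^*B_{M,N}\overline y$, and both projections are denoted by $P_{\mathbf z^\nu}$, the projection onto the span of the subsampled kernel sections. Here they may be equal or different, and may depend on the data in any way.

We need one standard concentration bound (compare [6, Lemma 4]).

**Proposition 2.1.** *Let $\xi_1,\dots,\xi_k$ be i.i.d. random elements of a separable Hilbert space, with $\|\xi_i\|\le D$. For $0<\tau<1$, with probability at least $1-\tau$,*

$$Z:=\Big\|\frac1k\sum_{i=1}^k\xi_i-\mathbb E\xi_1\Big\|\le\frac D{\sqrt k}\Big(1+\sqrt{2\log(1/\tau)}\Big).$$

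*Proof.* By independence, $\mathbb EZ\le(\mathbb EZ^2)^{1/2}\le D/\sqrt k$. Changing one $\xi_i$ changes $Z$ by at most $c=2D/k$. For such a function McDiarmid's inequality [9] states that $\mathbb P(Z>\mathbb EZ+t)\le\exp(-2t^2/(kc^2))$, which gives the claim. □

Fix any $\delta_0\in(0,1)$, let $0<\delta\le\delta_0$, and put $\ell=\log^{1/2}(1/\delta)$. The letter $C$ denotes constants that depend only on $\delta_0$ and the fixed objects above. They do not depend on $\delta$, the sample sizes, the regularization parameters or the projections.

Apply Proposition 2.1 four times, with $\tau=\delta/4$, in Hilbert tensor powers of $\mathcal H_{\mathsf K}$. On each unlabeled sample take $\xi=\mathsf K_x\otimes\mathsf K_x$. On the labeled sample take $\xi=\mathsf K_x\otimes\mathsf K_x\otimes\mathsf K_x$ and the centered element $\xi=(y-f_q(x))\mathsf K_x\otimes\mathsf K_x$. Their norms are at most $\kappa_0^2$, $\kappa_0^3$ and $2y_0\kappa_0^2$. Pairing with elementary tensors, we obtain an event $\Omega_\delta$ of probability at least $1-\delta$ on which, for all $u,v,w\in\mathcal H_{\mathsf K}$,

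$$\|\hat L_S-L_S\|+\|\hat L_T-L_T\|\le C\ell\,(M^{-1/2}+N^{-1/2}), \tag{2.4}$$

$$\Big|\frac1n\sum_{i=1}^n(uvw)(x_i)-\int_Xuvw\,d\rho_S\Big|\le C\ell n^{-1/2}\|u\|\|v\|\|w\|, \tag{2.5}$$

$$\Big|\frac1n\sum_{i=1}^n(y_i-f_q(x_i))(vw)(x_i)\Big|\le C\ell n^{-1/2}\|v\|\|w\|. \tag{2.6}$$

These bounds hold for all $w$ at once, so they may be used with the random function $w=\tilde\beta$.

## 3 Error estimate of the regularized Nyström subsampling

This section is deterministic. Let $L$ and $A$ be bounded self-adjoint operators with $0\le L\le lI$, let $P$ be an orthogonal projection, and put $Q=I-P$. For $\lambda\in(0,l]$ define $\|v\|_\pm=\|(L+\lambda)^{\pm1/2}v\|$. Then

$$\|v\|_+^2=\|L^{1/2}v\|^2+\lambda\|v\|^2,\qquad \|v\|_-=\sup_{\|w\|_+\le1}\langle v,w\rangle\le\lambda^{-1/2}\|v\|. \tag{3.1}$$

Throughout the section we assume that, for some $a\ge0$,

$$\|A-L\|\le a\lambda,\qquad PAP\ge-\tfrac\lambda2I. \tag{3.2}$$

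Constants in this section depend only on $a$, $c_1$ and $c_2$.

**Theorem 3.1.** *Let $f=\varphi(L)\mu$, with $\varphi$ satisfying (2.2), and let $\|L^{1/2}Q\|\le\varphi(\lambda)$. Then for every $b\in\mathcal H_{\mathsf K}$,*

$$\|f-g_\lambda(PAP)Pb\|_+\le C\Big(\sqrt\lambda\,\varphi(\lambda)\|\mu\|+\|b-Af\|_-\Big).$$

The proof rests on a bound for one Tikhonov step. By (3.2), the operator $R=(PAP+\lambda)^{-1}P$ is well defined.

**Lemma 3.2.** *For all $h,u\in\mathcal H_{\mathsf K}$,*

$$\|Rh-u\|_+\le C\big(\|h-(A+\lambda)u\|_-+\|Qu\|_+\big).$$

*Proof.* Since $P$ commutes with $PAP$, the element $Rh$ lies in the range of $P$, and $P(A+\lambda)Rh=Ph$. Put $d=Rh-Pu$ and $E=\langle(A+\lambda)d,d\rangle$. As $d=Pd$, condition (3.2) gives $E\ge\frac\lambda2\|d\|^2$ and

$$\|d\|_+^2\le E+a\lambda\|d\|^2\le(1+2a)E.$$

On the other hand, the equation for $Rh$ and the Cauchy–Schwarz inequality give

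$$\begin{aligned}E&=\langle h-(A+\lambda)u,d\rangle+\langle(L+\lambda)Qu,d\rangle+\langle(A-L)Qu,d\rangle\\&\le\big(\|h-(A+\lambda)u\|_-+(1+a)\|Qu\|_+\big)\|d\|_+.\end{aligned}$$

Combine the two bounds and use $Rh-u=d-Qu$. □

*Proof of Theorem 3.1.* The two Tikhonov steps are

$$f_1=Rb,\qquad f_2=R(b+\lambda f_1)=g_\lambda(PAP)Pb.$$

Put $\omega=\sqrt\lambda\,\varphi(\lambda)\|\mu\|$ and $\eta=\|b-Af\|_-$. Split $f=u+r$, where

$$u=L(L+\lambda)^{-1}f,\qquad r=\lambda(L+\lambda)^{-1}f.$$

By the spectral theorem, the second inequality in (2.2) gives $\sqrt\lambda\|r\|\le c_2\omega$. The first shows that each of $f$ and $u$ has the form $L^{1/2}w$ with $\|w\|\le c_1\|\mu\|$. Since $Q^2=Q$ and $\|QL^{1/2}\|=\|L^{1/2}Q\|\le\varphi(\lambda)\le c_1\sqrt\lambda$,

$$\|QL^{1/2}w\|_+\le\big(\|L^{1/2}Q\|+\sqrt\lambda\big)\|QL^{1/2}w\|\le(c_1+1)\sqrt\lambda\,\varphi(\lambda)\|w\|.$$

Hence $\|Qf\|_++\|Qu\|_+\le C\omega$.

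First compare $f_1$ with $u$. Since $\lambda u=Lr$,

$$b-(A+\lambda)u=(b-Af)+(A-L)r,\qquad \|(A-L)r\|_-\le a\sqrt\lambda\|r\|\le C\omega.$$

Lemma 3.2 therefore yields

$$\sqrt\lambda\|f_1-f\|\le\|f_1-u\|_++\sqrt\lambda\|r\|\le C(\eta+\omega).$$

Next compare $f_2$ with $f$ itself. We have

$$b+\lambda f_1-(A+\lambda)f=(b-Af)+\lambda(f_1-f),$$

so Lemma 3.2 yields

$$\|f_2-f\|_+\le C\big(\eta+\sqrt\lambda\|f_1-f\|+\|Qf\|_+\big)\le C(\eta+\omega).\qquad\square$$

## 4 Approximation of the Radon–Nikodym derivative

Choose $\alpha$ and $P'$ so that

$$\alpha=\theta^{-1}(M^{-1/2}+N^{-1/2}),\qquad \|L_S^{1/2}(I-P')\|\le\varphi(\alpha). \tag{4.1}$$

These are two of the three conditions [11, (4.9)] under which the weights are constructed there. The third is not needed. The choice $P'=I$, that is, weights computed without subsampling, is included.

**Theorem 4.1.** *Assume (4.1) and $\ell\varphi(\alpha)\le\theta(l)$. Then on $\Omega_\delta$,*

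$$\|\tilde\beta-\beta\|_{L_{2,\rho_S}}\le C\ell\varphi(\alpha),\qquad \|\tilde\beta\|\le C.$$

*Proof.* Apply Theorem 3.1 with parameter $\alpha$, projection $P'$, and

$$L=L_S,\qquad A=\hat L_S,\qquad f=\beta,\qquad b=\hat L_TP'\mathbf 1.$$

Condition (3.2) holds because $\hat L_S\ge0$ and, by (2.4), $\|\hat L_S-L_S\|\le C\ell\alpha\varphi(\alpha)\le C\alpha$.

Put $Q'=I-P'$. By (2.1), $L_S\beta=L_T\mathbf 1$, so

$$b-A\beta=(\hat L_T-L_T)P'\mathbf 1+(L_S-\hat L_S)\beta-L_TQ'\mathbf 1.$$

By (2.4) and (3.1), the first two terms have $\|\cdot\|_-$-norm at most $C\ell\sqrt\alpha\,\varphi(\alpha)$. For the third, (2.1) and (4.1) give

$$|\langle L_TQ'\mathbf 1,w\rangle|\le b_0\|L_S^{1/2}Q'\mathbf 1\|\,\|L_S^{1/2}w\|\le b_0\varphi(\alpha)\|Q'\mathbf 1\|\,\|w\|_+.$$

Since $\ell\ge\log^{1/2}(1/\delta_0)>0$, Theorem 3.1 gives

$$\|\tilde\beta-\beta\|_{L_{2,\rho_S}}+\sqrt\alpha\,\|\tilde\beta-\beta\|\le C\varphi(\alpha)\big(\ell\sqrt\alpha+\|Q'\mathbf 1\|\big). \tag{4.2}$$

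The first claim follows from $\alpha\le l$ and $\|Q'\mathbf 1\|\le\|\mathbf 1\|$. Dividing (4.2) by $\sqrt\alpha$ gives $\|\tilde\beta-\beta\|\le C(\ell\varphi(\alpha)+c_1\|\mathbf 1\|)\le C$, which proves the second. □

**Remark 4.1.** The argument in [11] passes through the stronger bound $\|\tilde\beta-\beta\|\le C\ell\varphi(\alpha)$. Its derivation asserts that $\mathbf 1\in\mathcal H_{\mathsf K}$ implies $\mathbf 1\in\operatorname{Range}(L_T)$, and this implication can fail. Take $X=[0,1]$, $\mathsf K(x,x')=1+\min\{x,x'\}$, uniform $\rho_S$, and $\beta=\frac34L_S\mathbf 1=\frac34(1+x-x^2/2)$. Then $\mathbf 1=\mathsf K_0\in\mathcal H_{\mathsf K}$, but $(L_T\mu)''=-\beta\mu$, so $L_T\mu=\mathbf 1$ has no solution.

If one does assume $\mathbf 1\in\operatorname{Range}(L_T^{1/2})$, then $\|Q'\mathbf 1\|\le C\|L_T^{1/2}Q'\|\le C\sqrt\alpha$, and (4.2) gives the stronger bound. The main theorem does not require it.

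## 5 Main result

The following is [11, Theorem 5.1]. The number $m$ is the size of a further unlabeled target sample in [11]. It enters the estimator only through the choice of $\lambda$.

**Theorem 5.1.** *Under the assumptions of Section 2 there are constants $C,\varepsilon_0>0$ with the following property. Put*

$$\varepsilon=\log^{1/2}\frac1\delta\,\Big(m^{-1/2}+n^{-1/2}+\varphi\big(\theta^{-1}(M^{-1/2}+N^{-1/2})\big)\Big),\qquad\lambda=\theta^{-1}(\varepsilon),$$

*and let $\varepsilon\le\varepsilon_0$. With probability at least $1-\delta$, whenever (4.1) holds and*

$$\|L_T^{1/2}(I-P)\|\le\varphi(\lambda), \tag{5.1}$$

*the estimator (2.3) is well defined and satisfies*

$$\|f_q-\tilde f\|_{L_{2,\rho_T}}\le C\sqrt{\theta^{-1}(\varepsilon)}\;\varphi\big(\theta^{-1}(\varepsilon)\big),\qquad \|f_q-\tilde f\|_{\mathcal H_{\mathsf K}}\le C\varphi\big(\theta^{-1}(\varepsilon)\big). \tag{5.2}$$

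*On the same event, the restriction $\varepsilon\le\varepsilon_0$ is unnecessary if $P\hat AP\ge0$.*

In [11] the bounds (5.2) are written as $O$-estimates, and $\varepsilon\le\varepsilon_0$ makes their large-sample meaning explicit. It serves only to keep the spectrum of $P\hat AP$ away from the pole of $g_\lambda$, since the weights $\tilde\beta(x_i)$ may be negative.

*Proof.* Work on $\Omega_\delta$. Theorem 4.1 applies because $\ell\varphi(\alpha)\le\varepsilon\le\theta(l)$. For unit vectors $u,v\in\mathcal H_{\mathsf K}$,

$$\langle(\hat A-L_T)u,v\rangle=\Big[\frac1n\sum_{i=1}^n(uv\tilde\beta)(x_i)-\int_Xuv\tilde\beta\,d\rho_S\Big]+\int_Xuv(\tilde\beta-\beta)\,d\rho_S,$$

$$\langle\hat b-\hat Af_q,v\rangle=\frac1n\sum_{i=1}^n(y_i-f_q(x_i))(v\tilde\beta)(x_i).$$

Use (2.5) and (2.6) with $w=\tilde\beta$, the pointwise bound $|uv|\le\kappa_0^2$, and Theorem 4.1. For a constant $C_*$ this gives

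$$\|\hat A-L_T\|\le C_*\ell\big(n^{-1/2}+\varphi(\alpha)\big),\qquad\|\hat b-\hat Af_q\|\le C\ell n^{-1/2}. \tag{5.3}$$

In particular, $\|\hat A-L_T\|\le C_*\varepsilon=C_*\varphi(\lambda)\lambda$. So the first condition in (3.2) holds for $A=\hat A$ and $L=L_T$, with $a=C_*\varphi(l)$. Choose $\varepsilon_0$ with $C_*\varphi(\theta^{-1}(\varepsilon_0))\le\frac12$. For $\varepsilon\le\varepsilon_0$ we then have $\hat A\ge-\frac\lambda2I$, which gives the second condition. That condition is also immediate if $P\hat AP\ge0$.

Theorem 3.1, with $f=f_q$ and $b=\hat b$, now yields

$$\|f_q-\tilde f\|_{L_{2,\rho_T}}+\sqrt\lambda\,\|f_q-\tilde f\|\le C\Big(\sqrt\lambda\,\varphi(\lambda)+\frac{\ell}{\sqrt{n\lambda}}\Big). \tag{5.4}$$

Since $\ell n^{-1/2}\le\varepsilon=\lambda\varphi(\lambda)$, the right-hand side is at most $C\sqrt\lambda\,\varphi(\lambda)$. This proves both bounds in (5.2). □

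**Remark 5.1.** The error of the weights does not appear in (5.4). Under the hypotheses of Theorem 4.1, the same proof gives (5.4) for every $\lambda\in(0,l]$ that satisfies (5.1) and

$$\lambda\ge2C_*\ell\big(n^{-1/2}+\varphi(\alpha)\big).$$

For example, fix $\delta$, let $\varphi(t)=t^s$ with $\frac12\le s\le1$, and take $\lambda=\theta^{-1}(\ell n^{-1/2})$. For large $n$, the $L_{2,\rho_T}$-error is $O(n^{-(2s+1)/(4s+4)})$ once $\min\{M,N\}\ge Cn^{1/s}$. The bound (5.2) gives this rate only when $\min\{M,N\}$ is at least of order $n^{1+1/s}$. A related condition comparing the error of the weights with $\lambda$, for an estimator without subsampling, appears in [7, Theorem 3].

**Remark 5.2.** If $\beta$ is known, take $\tilde\beta=\beta$. Then (5.3) holds without the term $\varphi(\alpha)$. For $\lambda=\theta^{-1}(m^{-1/2}+n^{-1/2})$ and samples so large that $C_*\ell\varphi(\lambda)\le\frac12$, inequality (5.4) gives errors at most $C\ell\sqrt\lambda\,\varphi(\lambda)$ in $L_{2,\rho_T}$ and $C\ell\varphi(\lambda)$ in $\mathcal H_{\mathsf K}$. This recovers the rates of [11, Theorem 3.1].

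## 6 Conclusions

Both learning rates of [11, Theorem 5.1] follow from one Galerkin estimate and one elementary concentration bound. The index function is applied only to the population operators, so the scalar conditions (2.2) replace operator monotonicity. The estimated weights need only be bounded in $\mathcal H_{\mathsf K}$ and accurate in $L_{2,\rho_S}$. The algorithm is unchanged and no further condition is placed on the subsample, so the computational cost is the same as in [11].
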